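# Adaptive Fuzzy Filtering With Unit Gain and Unknown Membership Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The deterministic filtering bound of Kumar, Stoll, and Stoll for Sugeno models counts every error in the membership functions as a disturbance. We construct a filter for which a unit-gain bound, with the same error measures, holds against the true model. It covers zero-order models on $[0,1]^n$ whose membership functions form partitions of unity with monotone Lipschitz transitions. It needs no knowledge of the rules and no bound on the outputs. For squared error and $P\ge2$ trapezoids per input with knots at least $\epsilon\le 1/(8P)$ apart, the error energy exceeds the disturbance energy by at most $26\,n\ln(1/\epsilon)\|\alpha^*\|_2^2$, where $\alpha^*$ is the consequent vector. This coefficient is optimal among all filters up to an absolute factor. For one input and fixed $P$, the optimal coefficient is asymptotic to $(1+\cos(\pi/P))\ln(1/\epsilon)$. In contrast, for fixed $n$, small $\epsilon$, and suitable $P$, the $p$-norm LMS bound gives a coefficient of order at least $\ln^{2n}(1/\epsilon)$, whatever $p$ and fixed regressors are chosen. The cost per step of the new filter grows with time and is exponential in $n$.

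**Index Terms**—Adaptive filtering, Bregman divergences, minimax bounds, robustness, Sugeno fuzzy models.

## I. INTRODUCTION

When a fuzzy model is used to clean measured data, its membership functions are usually as uncertain as its consequents. Consider data related by

$$y(j)=F(x(j))+v_j,\qquad F(x)=G^T(x,\theta^*)\alpha^* \tag{1}$$

where $\theta^*$ describes the membership functions, $\alpha^*$ is the consequent vector, and $v_j$ is an arbitrary disturbance. A *filter* computes an estimate $\hat y(j)$ of $F_j=F(x(j))$ from $x(0),\dots,x(j)$ and $y(0),\dots,y(j-1)$.

For linear models $F(x)=w^T\psi(x)$, the LMS algorithm has the optimal energy gain, which is one [2]. Let $\|\psi(x)\|_p\le1$, $2\le p<\infty$, and $1/p+1/q=1$. Kivinen, Warmuth, and Hassibi [3] proved that the $p$-norm LMS algorithm satisfies

$$\sum_{j=0}^k(\hat y(j)-F_j)^2\le\sum_{j=0}^k v_j^2+(p-1)\|w\|_q^2. \tag{2}$$

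Kumar, Stoll, and Stoll [1, Th. 1] extended this to fuzzy models and to a general error measure $P_\phi$, recalled in Section III. With zero initial consequents and suitable weights $\mu_j$, their bound is

$$\sum_{j=0}^k\mu_jP_\phi(G_j^T\alpha_{j-1},G_j^T\alpha^*)\le\sum_{j=0}^k\mu_jP_\phi(y(j),G_j^T\alpha^*)+\tfrac12\|\alpha^*\|_q^2. \tag{3}$$

Here, $G_j=G(x(j),\theta_j)$ is built from the algorithm's own estimate $\theta_j$. The mismatch between $\theta_j$ and $\theta^*$ therefore sits on the right-hand side, and (3) does not bound the total error relative to $F$ even when $v_j=0$.

For nonlinear models, backpropagation is locally $H^\infty$ optimal [4]. Azizan and Hassibi [5] obtained a global result for mirror descent, but their error term is a Bregman-type expression of a nonconvex loss and can be negative. In online learning, where the criterion is regret, Chatterjee and Goswami [6] compete with unknown rectangular partitions. Their price per piece is proportional to the square of a truncation level for the data. The dictionary method of [7] adapts to the size of each component, but assumes bounded gradients and has factors logarithmic in the horizon. One can also apply (2) to regressors rich enough to represent every admissible model; this includes kernel LMS.

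This paper provides the following results, which to our knowledge are new.

1) A unit-gain bound of type (3) against the true model (1), for the Sugeno models defined in the Appendix. Its additive term is quadratic in $\alpha^*$, logarithmic in the slopes of the membership functions, and independent of the horizon and the data (Theorem 1).

2) For squared error and trapezoidal membership functions, a matching lower bound up to an absolute factor (Theorem 2), and the exact leading constant for one input and a fixed number of rules (Theorem 3).

3) A proof that, with sufficiently many rules and small knot separation, no choice of $p$ and fixed regressors in (2) gives a bound of this order (Theorem 4).

Section II constructs the algorithms, and Section III analyzes them. Section IV studies optimality. Remarks and a conclusion follow.

## II. ADAPTIVE FUZZY ALGORITHMS

A fuzzy set can be viewed as the coverage probability of a random crisp set [8]. We use this view to replace the estimation of $\theta^*$ by the weighting of crisp rules.

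A *dictionary* is a measurable family of functions $b_\omega:[0,1]^n\to\{-1,0,1\}$, with a finite measure $\Pi$ on the indices $\omega$, such that

$$\int b_\omega(x)^2\,d\Pi\le1\quad\text{for all }x. \tag{4}$$

The main example is the *box dictionary*. Here, $\Pi$ is the uniform probability on the vectors $\omega=(\omega_i^-,\omega_i^+)_{i\le n}\in([-1,1]\times[0,2])^n$, and $b_\omega$ is the indicator of $\{x:\omega_i^-<x_i\le\omega_i^+\text{ for all }i\}$.

A *representation* of a function $F$ is a finite measure $Q$ on pairs $(\omega,a)$, $a\in\mathbb R$, such that $\int a^2dQ<\infty$, the $\omega$-marginal of $Q$ has a density $m$ with respect to $\Pi$, and

$$F(x)=\int a\,b_\omega(x)\,dQ,\qquad\int b_\omega(x)^2\,dQ\le1\quad\text{for all }x. \tag{5}$$

Fix $0<\eta\le1$, and put $\kappa=1+\eta$ and $\delta=\eta\exp(-3/(2\eta))$. Define

$$U(S,V)=V\exp\Big(\frac{S^2}{2\kappa V}\Big),\qquad V>0$$

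with $U(0,0)=0$ and $U(S,0)=\infty$ for $S\ne0$. The function $U$ is convex on $V>0$, because $V\exp(z/V)$ is jointly convex and is increasing in $z$.

The filter stores functions $S_j(\omega)$ and $V_j(\omega)$, starting from $S_{-1}=V_{-1}=0$. Write $b_j(\omega)=b_\omega(x(j))$ and

$$J_j(e,u)=u+\delta\int U(S_{j-1}+eb_j,\;V_{j-1}+ub_j^2)\,d\Pi.$$

Let $\phi:\mathbb R\to\mathbb R$ be continuous and strictly increasing with $\phi(0)=0$. Step $j$ has two parts.

1) Find a minimizer $u_j^0\ge0$ of $J_j(0,\cdot)$, and output

$$\hat y(j)=\frac{\delta}{2\kappa^2}\int b_jS_{j-1}\exp\Big(\frac{S_{j-1}^2}{2\kappa(V_{j-1}+u_j^0)}\Big)d\Pi \tag{6}$$

where the integrand is zero wherever $b_jS_{j-1}=0$.

2) Observe $y(j)$, choose a weight $\mu_j>0$, and put $e_j=\mu_j[\phi(y(j))-\phi(\hat y(j))]$. Find a minimizer $u_j\ge0$ of $J_j(e_j,\cdot)$, and set

$$S_j=S_{j-1}+e_jb_j,\qquad V_j=V_{j-1}+u_jb_j^2. \tag{7}$$

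The integrands depend on $\omega$ only through $(b_0,\dots,b_j)$, so the integrals are finite sums. The function $J_j(e,\cdot)$ is continuous from $[0,\infty)$ to $[0,\infty]$, is finite for $u>0$, and is at least $u$. By induction, the minimizers exist and $\int U(S_j,V_j)\,d\Pi<\infty$. In particular, $V_j>0$ almost everywhere on $\{S_j\neq0\}$.

Potentials exponential in $S^2/V$ appear in [9], [10], and [9] also sets a scale by a scalar search. Updating only the active elements is the specialist idea of [11]. Working from a two-point inequality is in the spirit of the Burkholder method [12]. Here, the prefactor $V$ and the optimized increments $u_j$ give a purely quadratic additive term for unbounded data.

## III. DETERMINISTIC ANALYSIS

As in [1], the mismatch between two scalars is measured by

$$P_\phi(y,z)=\int_y^z(\phi(r)-\phi(y))\,dr.$$

For $\phi(e)=e$, this equals $(z-y)^2/2$. Direct expansion gives the three-point identity

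$$P_\phi(\hat y,z)-P_\phi(y,z)=[\phi(y)-\phi(\hat y)](z-\hat y)-P_\phi(y,\hat y). \tag{8}$$

**Lemma 1:** Let $c=\exp(3/(2\eta))$. For all real $S,d$ and all $V\ge0$,

$$\tfrac12\big[U(S+d,V+d^2)+U(S-d,V+d^2)\big]\le U(S,V)+c\,d^2.$$

*Proof:* We may assume that $d\ne0$ and $U(S,V)<\infty$. If $V=0$, then $S=0$, and the left-hand side is $d^2\exp(1/(2\kappa))\le cd^2$.

For $V>0$, put $V'=V+d^2$, $t=d^2/V'$, and $z=S^2/(2\kappa V)$. Since $\cosh r\le\exp(r^2/2)$, the left-hand side is

$$V'\exp\Big(\frac{S^2+d^2}{2\kappa V'}\Big)\cosh\frac{Sd}{\kappa V'}\le V'\exp\Big((1-t')z+\frac t{2\kappa}\Big)$$

where $1-t'=(1-t)(1+t/\kappa)$. Thus $t'=t(\eta+t)/\kappa$, and $t\eta/\kappa\le t'\le t$.

Let $X=\exp(z)/(1+t/\kappa)$. Using $1+t/\kappa\le\exp(t/\kappa)$ and then the weighted arithmetic–geometric mean inequality, we get

$$\exp\Big((1-t')z+\frac t{2\kappa}\Big)\le X^{1-t'}\exp\Big(\frac{3t}{2\kappa}\Big)\le X^{1-t'}c^{t'}\le(1-t)\exp(z)+tc.$$

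Multiplying by $V'$ proves the lemma. ∎

**Lemma 2:** Let $h_j(e)=\min_{u\ge0}J_j(e,u)$. For every real $e$,

$$h_j(e)\le h_j(0)+\kappa\,[\,2\hat y(j)e+e^2\,].$$

*Proof:* Apply Lemma 1 under the integral, with $d\,b_j$ in place of $d$. By (4) and $\delta c=\eta$,

$$\tfrac12\big[J_j(e+d,u+d^2)+J_j(e-d,u+d^2)\big]\le J_j(e,u)+\kappa d^2.$$

Minimizing over $u$ shows that $f(e)=h_j(e)-\kappa e^2$ is midpoint concave. Also, $h_j=\inf_{u>0}J_j(\cdot,u)$ is finite and convex, hence continuous. Therefore $f$ is concave.

The function $\tilde h(e)=J_j(e,u_j^0+e^2)$ satisfies $\tilde h\ge f$ and $\tilde h(0)=f(0)$. It is differentiable at zero, and (6) gives $\tilde h'(0)=2\kappa\hat y(j)$. Indeed, terms with $b_j=0$ are constant, and terms with $V_{j-1}+u_j^0>0$ are smooth. The remaining terms have $S_{j-1}=0$ and are multiples of $e^2$.

For $0<\lambda<1$, concavity gives

$$f(e)-f(0)\le\frac{f(\lambda e)-f(0)}{\lambda}\le\frac{\tilde h(\lambda e)-\tilde h(0)}{\lambda}.$$

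Let $\lambda\to0$. ∎

**Lemma 3:** Let $m>0$ and $\ell(m)=\ln(1+m)+2/\eta$. For all real $a,S$ and all $V\ge0$,

$$2\kappa aS\le V+\frac\delta mU(S,V)+2\kappa^3a^2\ell(m).$$

*Proof:* The case $V=0$ is immediate. Otherwise, put $z=S^2/(2\kappa V)$, $B=1+(\delta/m)\exp(z)$, and $\ell=\ell(m)\ge1$. Since $\exp(1+1/(2\eta))\ge1/\eta$, we have $\exp(-\ell-1)\le\delta/m$. Hence

$$z\le\ell+\exp(z-\ell-1)\le\ell B.$$

It follows that $S^2\le2\kappa\ell VB$, and so

$$2\kappa|aS|\le2\sqrt{2\kappa^3a^2\ell\cdot VB}\le VB+2\kappa^3a^2\ell.\qquad∎$$

For a Sugeno model as defined in the Appendix, let $L_{i,r_i-1}$ and $L_{i,r_i}$ be the maximal slopes of the two sides of the membership function that rule $r$ uses for input $i$. Define the *sharpness* of the rule by

$$H_r=\ln\Big(1+\prod_{i=1}^n4L_{i,r_i-1}L_{i,r_i}\Big).$$

**Theorem 1:** Run algorithm (6), (7) on any data, with weights satisfying

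$$0<\mu_j\le\frac{2P_\phi(y(j),\hat y(j))}{[\phi(y(j))-\phi(\hat y(j))]^2} \tag{9}$$

where any $\mu_j>0$ is allowed if $y(j)=\hat y(j)$. Then, for every $k$ and every $F$ with a representation $Q$,

$$\sum_{j=0}^k\mu_jP_\phi(\hat y(j),F_j)\le\sum_{j=0}^k\mu_jP_\phi(y(j),F_j)+\kappa^2\int a^2\ell(m(\omega))\,dQ. \tag{10}$$

With the box dictionary, simultaneously for all Sugeno models $F=G^T(\cdot,\theta^*)\alpha^*$ of the Appendix,

$$\sum_{j=0}^k\mu_jP_\phi(\hat y(j),F_j)\le\sum_{j=0}^k\mu_jP_\phi(y(j),F_j)+(1+\eta)^2\sum_r(\alpha_r^*)^2\Big(H_r+\frac2\eta\Big). \tag{11}$$

*Proof:* Define $W_j=\sum_{t\le j}u_t+\delta\int U(S_j,V_j)\,d\Pi$, so that $W_{-1}=0$. We have

$$W_j-W_{j-1}=h_j(e_j)-J_j(0,0)\le h_j(e_j)-h_j(0).$$

Lemma 2 therefore gives

$$W_k\le\kappa\sum_{j=0}^k[\,2\hat y(j)e_j+e_j^2\,].$$

By (5), $\int aS_k\,dQ=\sum_je_jF_j$ and $\int V_k\,dQ\le\sum_ju_j$. By the definition of $m$, $\int m^{-1}U(S_k,V_k)\,dQ\le\int U(S_k,V_k)\,d\Pi$. Integrating Lemma 3 with respect to $Q$ thus yields

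$$2\kappa\sum_{j=0}^ke_jF_j\le W_k+2\kappa^3\int a^2\ell(m)\,dQ.$$

Combining the two bounds gives

$$\sum_{j=0}^k\Big[e_j(F_j-\hat y(j))-\tfrac12e_j^2\Big]\le\kappa^2\int a^2\ell(m)\,dQ.$$

Condition (9) implies $e_j^2/2\le\mu_jP_\phi(y(j),\hat y(j))$. By (8), the $j$th summand is therefore at least $\mu_j[P_\phi(\hat y(j),F_j)-P_\phi(y(j),F_j)]$. This proves (10).

The Appendix constructs a box representation with $\int a^2\ell(m)\,dQ\le\sum_r(\alpha^*_r)^2(H_r+2/\eta)$, which gives (11). ∎

Theorem 1 has the following consequences.

1) Condition (9) is the condition that [1] imposes on the weights in (3), with the factor $(p-1)\|G_j\|_p^2$ replaced by one. If $\phi$ is $L$-Lipschitz, then $P_\phi(y,\hat y)\ge[\phi(y)-\phi(\hat y)]^2/(2L)$, so the constant weight $\mu_j=1/L$ is admissible.

2) For $\phi(e)=e$ and $\mu_j=1$,

$$\sum_{j=0}^k(\hat y(j)-F_j)^2\le\sum_{j=0}^kv_j^2+2(1+\eta)^2\sum_r(\alpha_r^*)^2\Big(H_r+\frac2\eta\Big). \tag{12}$$

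The filter does not use the number of rules, their slopes, or the size of $\alpha^*$.

3) If the disturbance has finite energy, (12) gives $\hat y(j)-F_j\to0$ along every input sequence.

4) If the membership functions are known, take $\Pi=\sum_r\rho_r$, with $\rho_r$ as in the Appendix. Then $m=1$, and (10) recovers the LMS term $\|\alpha^*\|_2^2$ up to an absolute factor.

## IV. OPTIMALITY STUDIES

This section concerns squared error. Let $\mathcal T(n,P,\epsilon)$ be the class of models with $P$ trapezoidal membership functions per input, whose consecutive knots, including $0$ and $1$, are at least $\epsilon$ apart. Let $\Gamma_q(n,P,\epsilon)$ be the infimum of the numbers $C$ for which some filter guarantees

$$\sum_{j=0}^k(\hat y(j)-F_j)^2\le\sum_{j=0}^kv_j^2+C\|\alpha\|_q^2$$

for all $k$, all data, and all $F=G^T(\cdot,\theta)\alpha$ in this class. Write $\Lambda=\ln(1/\epsilon)$.

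### A. Optimal Order

**Theorem 2:** If $n\ge1$, $P\ge2$, $8P\epsilon\le1$, and $1\le q\le2$, then

$$\tfrac17\,n\Lambda\le\Gamma_q(n,P,\epsilon)\le26\,n\Lambda.$$

*Proof:* All slopes are at most $1/\epsilon$, and $\epsilon\le1/16$. Hence

$$H_r\le2n\ln(2/\epsilon)+10^{-3}\le2.5\,n\Lambda+10^{-3}. \tag{13}$$

Take $\eta=1$ in (12) and use $\|\alpha\|_2\le\|\alpha\|_q$. This gives $\Gamma_q\le20n\Lambda+16.01\le26n\Lambda$.

The lower bound is a standard bisection argument. Give rule $(1,\dots,1)$ the consequent $1$ and all other rules the consequent $0$. Treat the inputs in turn, holding the others at zero. Start with the interval $[1/4,1/2]$ and present its midpoint. If $\hat y\le1/2$, answer $y=1$ and keep the right half. Otherwise, answer $y=0$ and keep the left half.

After $\lfloor\log_2(1/\epsilon)\rfloor-2$ steps, the interval still has length at least $\epsilon$. Take its endpoints as the first two knots, and place any other knots at $1/2+\epsilon,1/2+2\epsilon,\dots$. The resulting model fits the data exactly, while every squared error is at least $1/4$. Since $\lfloor z\rfloor-2\ge2z/5$ for $z\ge4$, we get $\Gamma_q\ge n\Lambda/(10\ln2)\ge n\Lambda/7$. ∎

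### B. Leading Constant

**Theorem 3:** Fix $P\ge2$ and $1\le q\le2$, and let

$$\chi=\max_{\|\alpha\|_q=1}\sum_{l=1}^{P-1}(\alpha_{l+1}-\alpha_l)^2.$$

Then $\Gamma_q(1,P,\epsilon)/\Lambda\to\chi/2$ as $\epsilon\to0$. For $q=2$, the limit is $1+\cos(\pi/P)$. For any fixed $n$ and $P\ge3$,

$$n-o(1)\le\Gamma_q(n,P,\epsilon)/\Lambda\le4n+o(1).$$

*Proof:* For $q=2$, $\chi$ is the largest Laplacian eigenvalue of the path on $P$ vertices, namely $2+2\cos(\pi/P)$. The bound $4n+o(1)$ follows from (12) and the first inequality in (13), on taking $\eta$ small. Two arguments remain.

*Upper bound for $n=1$.* Fix $0<\eta<1$. Let $M=\lceil\sqrt\Lambda\rceil$ and $D=\lceil\exp\sqrt\Lambda\rceil$, so that $D^M\ge1/\epsilon$. At each level $h=0,\dots,M$, partition $[0,1]$ into $D^h$ equal cells, with the partitions nested. Use the following dictionary.

1) For each cell $I$ of level at least one, $b_I$ equals $-1$ on the part of its parent to the left of $I$, equals $1$ on the part to the right, and vanishes elsewhere. Its $\Pi$-mass is $1/(3DM)$.

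2) For $\tau\in[0,1]$, $b_\tau(x)$ equals $\operatorname{sign}(x-\tau)$ on the level-$M$ cell containing $\tau$, and vanishes elsewhere. Here $d\Pi=D^Md\tau/3$.

3) The constant function $1$ has mass $1/3$.

Each group contributes at most $1/3$ to (4). Moreover, $\operatorname{sign}(x-\tau)=b_\tau(x)+\sum_{I\ni\tau}b_I(x)$.

Let $\tau_l$ be uniform on the $l$th transition interval of $F$. Put $\Delta_l=\alpha_{l+1}-\alpha_l$ and $\Delta_I=\sum_{l:\tau_l\in I}\Delta_l$. Call a cell *occupied* if it contains some $\tau_l$. Summing over occupied cells of level at least one, we have

$$F=E\Big[\frac{\alpha_1+\alpha_P}2+\sum_{I}\frac{\Delta_I}2b_I+\sum_{l=1}^{P-1}\frac{\Delta_l}2b_{\tau_l}\Big]. \tag{14}$$

Call such a cell *good* if it has no occupied sibling. The functions $b_I$ of good cells have disjoint supports. Indeed, distinct good cells $I,I'$ have distinct parents, which are disjoint or nested. If the parent of $I'$ lies strictly inside that of $I$, then it lies in $I$, where $b_I=0$.

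The occupied cells form a tree with at most $P-1$ leaves, so at most $2(P-2)$ of them have an occupied sibling. Thus (14) has at most $3P$ terms besides the good ones. Each has a coefficient of modulus at most $\|\alpha\|_\infty\le\|\alpha\|_q$.

Give each good term the mass $\lambda=1-\eta$, and each other term the mass $\lambda=\eta/(3P)$. Let its amplitude $a$ be its coefficient divided by $\lambda$. Averaging these point masses over the $\tau_l$ defines a measure $Q$ satisfying (5). Its density satisfies $m\le3DM$. For the second group, this holds because the densities of the $\tau_l$ sum to at most $1/\epsilon\le D^M$.

At each level, the numbers $\Delta_I$ are the successive differences of a subsequence of $\alpha$. Padding that subsequence with zeros shows that their squares sum to at most $\chi\|\alpha\|_q^2$. Hence (10) gives

$$\Gamma_q(1,P,\epsilon)\le2\kappa^2\Big(\ln(1+3DM)+\frac2\eta\Big)\Big(\frac{M\chi}{4(1-\eta)}+\frac{9P^2}\eta\Big).$$

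Both $M$ and $\ln(1+3DM)$ are asymptotic to $\sqrt\Lambda$. Divide by $\Lambda$, let $\epsilon\to0$, and then let $\eta\to0$.

*Lower bound for any $n$.* We use the posterior-median queries of Horstein [13]. Fix a filter and a vector $\alpha$. For $1\le l<P$, let $K_l$ be the interval of length $1/(2P)$ centered at $l/P$. Let transition $l$ of input $i$ have width $\epsilon$ and a center $\tau_{i,l}$ drawn uniformly from $K_l$, independently of the others. For $8P\epsilon\le1$, this model is admissible, and membership function $l$ equals one at $(l-\frac12)/P$.

Fix $\beta,\eta\in(0,1/2)$, and set

$$I_\beta=\tfrac{1+\beta}2\ln(1+\beta)+\tfrac{1-\beta}2\ln(1-\beta),\qquad N=\lfloor(1-2\eta)\Lambda/I_\beta\rfloor.$$

Treat the transitions in turn, for $N$ steps each. For transition $(i,l)$, write $\tau=\tau_{i,l}$. Hold the other inputs at chosen points of the form $(l'-\frac12)/P$, and vary $x_i=\xi\in K_l$. Let $\bar\alpha$ and $\Delta=\Delta_{i,l}$ be the mean and the increment of the two consequents involved. Then $F$ equals $\bar\alpha+\frac\Delta2\operatorname{sign}(\xi-\tau)$ if $|\xi-\tau|\ge\epsilon/2$, and otherwise differs from it by at most $|\Delta|/2$.

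Let $\zeta_t$ be independent signs of mean $\beta$, and let $f_0=1$ on $K_l$. At step $t$, present the median $\xi_t$ of $f_{t-1}$, and put

$$\sigma_t=\zeta_t\operatorname{sign}(\xi_t-\tau),\qquad f_t(z)=f_{t-1}(z)\,[1+\beta\sigma_t\operatorname{sign}(\xi_t-z)].$$

Answer $y=\hat y+e$, where $e=\beta\Delta\sigma_t/2$. By induction and Bayes' rule, $\sigma_t$ is a fair sign given the earlier $\sigma$'s, and $f_t$ is the posterior density of $\tau$ relative to the uniform law. Since $\hat y$ depends only on earlier $\sigma$'s, $E[e(\bar\alpha-\hat y)]=0$. Therefore

$$E[(\hat y-F)^2-(y-F)^2]=E[2e(F-\hat y)-e^2]\ge\Delta^2\Big(\frac{\beta^2}4-\frac{\beta p_t}2\Big)$$

where $p_t=\Pr(|\xi_t-\tau|<\epsilon/2)$.

For $R=\exp((1-\eta)\Lambda)$, conditioning on the past gives

$$p_t\le\Pr(f_{t-1}(\tau)>R)+2PR\epsilon.$$

Now $\ln f_{t-1}(\tau)=\sum_{s<t}\ln(1+\beta\zeta_s)$ has mean at most $(1-2\eta)\Lambda$ and variance $O(\Lambda)$. By Chebyshev's inequality and $R\epsilon=\epsilon^\eta$, we get $p_t\to0$ uniformly in $t\le N$.

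Sum over all steps and transitions. Some realization attains at least the expected sum, so

$$\Gamma_q\|\alpha\|_q^2\ge(1-2\eta-o(1))\frac{\beta^2}{4I_\beta}\,\Lambda\sum_{i,l}\Delta_{i,l}^2.$$

Let $\epsilon\to0$ and then $\eta,\beta\to0$, noting that $\beta^2/I_\beta\to2$. For $n=1$, this gives the lower bound $\chi/2$. For $P\ge3$, give rule $(2,\dots,2)$ the consequent $1$ and all other rules $0$. Querying across its $2n$ faces makes $\sum\Delta_{i,l}^2=2n$, which gives the lower bound $n$. ∎

### C. Comparison With the $p$-Norm Bound

We use Rosenthal's inequality in the following form, which follows from [14, Th. 4.1]. There is an absolute constant $C_0$ such that, for independent centered real variables $Z_t$ and $p\ge2$,

$$\Big(E\Big|\sum_tZ_t\Big|^p\Big)^{1/p}\le C_0\Big[\sqrt p\Big(\sum_tEZ_t^2\Big)^{1/2}+p\Big(\sum_tE|Z_t|^p\Big)^{1/p}\Big]. \tag{15}$$

**Theorem 4:** For each $n$, there is $c_n>0$ such that, for every sufficiently small $\epsilon$, some $P\le1/(8\epsilon)$ has the following property. Let $2\le p<\infty$, let $q$ be dual to $p$, and let $\psi$ map $[0,1]^n$ into the unit ball of an $L_p$ space. Suppose that each model in $\mathcal T(n,P,\epsilon)$ can be written as $\langle w,\psi(x)\rangle$ with

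$$(p-1)\|w\|_q^2\le C\|\alpha\|_2^2.$$

Then $C\ge c_n\Lambda^{2n}$.

*Proof:* Put $N=\lfloor\epsilon^{-1/(n+3)}\rfloor$, $R=N^{n+1}$, $P=2R+1$, and $\gamma=(\ln N/\pi)^n$. For $N\ge6$, we have $8P\epsilon\le1$. It suffices to bound $C$ below by a constant multiple of $\gamma^2$.

A model with a single unit consequent takes the value one, so $C\ge p-1$. This settles the case $p>\sqrt N$ for large $N$. Assume from now on that $p\le\sqrt N$.

For $\iota,h\in\{1,\dots,N\}^n$, let $A_{\iota h}=1$ if $h\le\iota$ coordinatewise, and $A_{\iota h}=0$ otherwise. We estimate the trace norm of $A$ as in [15]. It is the $n$th Kronecker power of the triangular all-ones matrix, whose singular values are

$$\Big(2\sin\frac{(2s-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi s},\qquad s=1,\dots,N.$$

By the singular value decomposition, some orthogonal matrix $O$ satisfies $\sum_{\iota,h}O_{\iota h}A_{\iota h}\ge N^n\gamma$.

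Let $g=1/(R(N+1))$ and $z_{t,s}=(t-1)/R+sg$, and write $x_{t,h}=(z_{t,h_1},\dots,z_{t,h_n})$. For $t=1,\dots,R$, draw independent uniform indices $\iota(t)$ and fair signs $\sigma_t$. For input $i$, let membership function $2t$ rise on the middle third of $[z_{t,0},z_{t,1}]$ and fall on the middle third of $[z_{t,\iota_i(t)},z_{t,\iota_i(t)+1}]$. All knot gaps are at least $g/3\ge\epsilon$.

Give rule $(2t,\dots,2t)$ the consequent $\sigma_t$, and all other rules $0$. Then $\|\alpha\|_2^2=R$ and $F(x_{t,h})=\sigma_tA_{\iota(t)h}$. Put $Z_t=\sigma_t\sum_hO_{\iota(t)h}\psi(x_{t,h})$. Hölder's inequality gives

$$R\gamma\le E\Big\langle w,\sum_tZ_t\Big\rangle\le\sqrt{\frac{CR}{p-1}}\;E\Big\|\sum_tZ_t\Big\|_p. \tag{16}$$

Define $B_t=(N^{-n}\sum_h\psi(x_{t,h})^2)^{1/2}$ pointwise on the underlying measure space. Orthogonality gives $EZ_t^2=B_t^2$ and $|Z_t|\le N^{n/2}B_t$. Hence $E|Z_t|^p\le N^{n(p-2)/2}B_t^p$. The triangle inequality in $L_{p/2}$ gives $\|B_t\|_p\le1$ and $\|(\sum_tB_t^2)^{1/2}\|_p\le\sqrt R$.

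Applying (15) pointwise and taking $L_p$ norms, we obtain

$$E\Big\|\sum_tZ_t\Big\|_p\le C_0\sqrt R\,\big(\sqrt p+pN^{1/p-1/2}\big)\le3C_0\sqrt{pR}.$$

The last step uses $p\le2\sqrt p$ when $p\le4$, and $N^{-1/4}\le p^{-1/2}$ when $p>4$. Substitution in (16) yields $C\ge\gamma^2/(18C_0^2)$. ∎

## V. SOME REMARKS

1) Theorem 1 concerns a new algorithm and asserts nothing further about the recursions of [1]. The new filter estimates the signal $F_j$; it does not return a small rule base.

2) The stronger guarantee costs computation. With the box dictionary, step $j$ requires two scalar convex minimizations of sums with up to $(j+2)^{2n}$ terms. The analysis assumes that these minimizations are exact.

3) The lower bound in Theorem 2 uses noise-free data. Allowing a disturbance gain larger than one therefore cannot reduce the order $n\ln(1/\epsilon)$.

4) Theorem 4 limits the guarantee (2). It is not a lower bound on the actual errors of every mirror descent algorithm.

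5) For $n\ge2$, the leading constant remains open. When $P\ge3$, Theorem 3 determines it within a factor of four.

## VI. CONCLUSION

For Sugeno models built from monotone Lipschitz transitions, the error in the membership functions need not be counted as a disturbance. Unit gain is attainable against the true model, with each rule contributing its squared consequent times a logarithmic measure of its sharpness. For squared error and trapezoids with $8P\epsilon\le1$, the resulting coefficient has the optimal order $n\ln(1/\epsilon)$, whatever the number of rules.

## APPENDIX
## TAKAGI–SUGENO FUZZY MODEL

Input $i$ has $P_i$ membership functions, determined by transitions $T_{i,1},\dots,T_{i,P_i-1}$. Each $T_{i,l}:\mathbb R\to[0,1]$ is nondecreasing and $L_{i,l}$-Lipschitz, and rises from $0$ to $1$ on a subinterval of $[0,1]$. These intervals are ordered from left to right and have disjoint interiors. Let $T_{i,0}$ and $T_{i,P_i}$ be the linear ramps on $[-1,0]$ and $[1,2]$, with $L_{i,0}=L_{i,P_i}=1$.

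The membership functions are $T_{i,l-1}-T_{i,l}$ for $l=1,\dots,P_i$, and they sum to one on $[0,1]$. For a rule $r=(r_1,\dots,r_n)$, product conjunction gives

$$G_r(x,\theta)=\prod_{i=1}^n\big[T_{i,r_i-1}(x_i)-T_{i,r_i}(x_i)\big],\qquad F(x)=\sum_r\alpha_rG_r(x,\theta).$$

Both families used in [1] have this form. For trapezoids, a transition of width $d$ is linear, its endpoints are the knots, and $L=1/d$. The clustering-based transition has the shape $s^2/(s^2+(1-s)^2)$, $0\le s\le1$, so $L=2/d$.

Draw independent variables $\tau_{i,l}$ with distribution functions $T_{i,l}$. Let $\rho_r$ be the law of the box index $(\tau_{i,r_i-1},\tau_{i,r_i})_{i\le n}$. Since $\tau_{i,l-1}\le\tau_{i,l}$ almost surely,

$$\int b_\omega(x)\,d\rho_r=G_r(x,\theta).$$

Let $Q$ be the sum over $r$ of the laws of $(\omega,\alpha_r)$ with $\omega\sim\rho_r$. Then (5) holds, because $\sum_rG_r=1$.

The density of $\rho_r$ relative to the uniform probability $\Pi$ is at most $\prod_i4L_{i,r_i-1}L_{i,r_i}$. Different $\rho_r$ are mutually singular, since in some coordinate their left endpoints lie in different transition intervals. Hence $\ln(1+m)\le H_r$ holds $\rho_r$-almost everywhere, and

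$$\int a^2\ell(m)\,dQ\le\sum_r\alpha_r^2\Big(H_r+\frac2\eta\Big).$$

## REFERENCES

[1] M. Kumar, N. Stoll, and R. Stoll, "Adaptive fuzzy filtering in a deterministic setting," *IEEE Trans. Fuzzy Syst.*, vol. 17, no. 4, 2009.

[2] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, no. 2, 1996.

[3] J. Kivinen, M. K. Warmuth, and B. Hassibi, "The $p$-norm generalization of the LMS algorithm for adaptive filtering," *IEEE Trans. Signal Process.*, vol. 54, no. 5, pp. 1782–1793, 2006.

[4] B. Hassibi and T. Kailath, "$H^\infty$ optimal training algorithms and their relation to backpropagation," in *Adv. Neural Inf. Process. Syst. 7*, 1995.

[5] N. Azizan and B. Hassibi, "Stochastic gradient/mirror descent: Minimax optimality and implicit regularization," in *Proc. ICLR*, 2019, arXiv:1806.00952.

[6] S. Chatterjee and S. Goswami, "Spatially adaptive online prediction of piecewise regular functions," arXiv:2203.16587, 2022.

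[7] Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis, "Unconstrained dynamic regret via sparse coding," arXiv:2301.13349, 2023.

[8] I. R. Goodman, "Fuzzy sets as equivalence classes of random sets," in *Fuzzy Set and Possibility Theory*, R. R. Yager, Ed. Pergamon, 1982.

[9] K. Chaudhuri, Y. Freund, and D. Hsu, "A parameter-free hedging algorithm," in *Adv. Neural Inf. Process. Syst. 22*, 2009.

[10] Z. Mhammedi and W. M. Koolen, "Lipschitz and comparator-norm adaptivity in online learning," in *Proc. COLT*, 2020.

[11] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. STOC*, 1997.

[12] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.

[13] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

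[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, 1994.

[15] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Math. Res. Not.*, no. 3, 2020.
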